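# Sharp Bounds on the Ambiguity of Probabilistic Boolean Matrix Factorization under Leave-One-Out Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DINA model describes an $N\times P$ binary matrix as a noisy Boolean product of two binary factor matrices. Kunes, Yin and Gu showed that a suitably initialized variational algorithm recovers both factors under two leave-one-out conditions with constant $\Xi$. We determine how much information the initialization must supply in the worst case. Suppose that $\Xi$ is small, $N$ and $P$ are sufficiently large, and the latent dimension is at most $K_{\max}$, where $2\log_2(1/\Xi)\le K_{\max}\le\Xi^{-2}$. We prove that the largest number of inequivalent factorizations of one matrix that satisfy both conditions is the exponential of a quantity of exact order
$$\mathcal H=\Xi^{-1}\min(K_{\max},\Xi^{-1})\log^2(e+K_{\max}\Xi).$$
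Hence no initializer computed from the data succeeds throughout the class, however large the sample. Side information of order $\mathcal H$ bits is necessary for recovery. Without computational constraints it is also sufficient, at the sample size of Kunes, Yin and Gu up to logarithmic factors. At that sample size, with noise rate $1/2-\epsilon$ bounded away from zero, the minimax number of misestimated ideal responses has exact order $\mathcal H/\epsilon^2$, independently of $N$ and $P$.

**Keywords:** Boolean matrix factorization; DINA model; Identifiability; Minimax lower bound; List recovery; Frozen colorings.

## 1 Introduction

Boolean matrix factorization explains binary data through latent attributes that combine by logical rules. In the DINA model (Junker and Sijtsma, 2001), a matrix $\mathbf A$ records the attributes of each subject, and a matrix $\mathbf Q$ records those required by each item. Apart from noise, a subject answers an item correctly exactly when no required attribute is missing.

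Recovery guarantees commonly rely on pure items, which require a single attribute. Gu and Xu (2023) use them to prove consistency of the joint maximum likelihood estimator. For noiseless matrices, DeSantis et al. (2020) prove uniqueness when the matrix contains a permutation submatrix whose order equals its Boolean rank. Lin and Xu (2026) characterize population identifiability without pure items, provided that every distinguishable latent class has positive probability.

Kunes, Yin and Gu (henceforth KYG) propose two leave-one-out conditions that need neither pure items nor the presence of all latent classes. The conditions say that flipping one entry of either factor changes at least a fraction $\Xi$ of the corresponding row or column of ideal responses. At signal level $\epsilon$, KYG prove recovery from a good initialization once $N$ and $P$ exceed $1/(\epsilon^2\Xi)$ by logarithmic factors, and they give a complementary minimax lower bound. They interpret the conditions as identifiability assumptions and leave initialization for general $\mathbf Q$ open. However, the conditions only compare a factorization with its immediate neighbors. We ask how many distant competitors they allow.

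A related counting problem has been studied for a single attribute. When $N=P$, the subjects lacking an attribute and the items requiring it form a $\lceil\Xi N\rceil$-dominating independent set in the bipartite graph of positive ideal responses. For fixed $k$, the maximum number of $k$-dominating independent sets on $v$ vertices grows exponentially in $v/k$ (Nagy, 2017; Gerbner et al., 2017). Treating attributes separately thus suggests an upper exponent of order $K_{\max}/\Xi$. We show that whole factorizations attain this order up to $K_{\max}\asymp1/\Xi$, after which the exponent grows only as a squared logarithm of $K_{\max}\Xi$.

**Our Contributions.** The following statements hold for small $\Xi$, for $2\log_2(1/\Xi)\le K_{\max}\le\Xi^{-2}$, and under the size conditions of § 4. *Constructively*, we exhibit $e^{c\mathcal H}$ inequivalent factorizations that satisfy the leave-one-out conditions and generate the same data distribution. The initialization problem therefore has no solution under these conditions alone. *Theoretically*, we prove a matching upper bound, free of $N$ and $P$. *Statistically*, we show that $\mathcal H$ is the order of the side information needed for exact recovery. For noise bounded away from zero, $\mathcal H/\epsilon^2$ is the minimax Hamming risk for the ideal responses.

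§ 2 fixes the model and the parameter class. § 3 describes the construction, § 4 states the main results, and § 5 discusses their scope. All proofs appear in the Supplementary Material after the references.

## 2 Model Setup

Write $[M]=\{1,\dots,M\}$, and let $d_H$ count the entries in which two matrices differ. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

For $\theta=(\mathbf A,\mathbf Q)\in\{0,1\}^{N\times K}\times\{0,1\}^{P\times K}$, define the *missing set* $B_i=\{k:A_{ik}=0\}$ and the *required set* $S_j=\{k:Q_{jk}=1\}$. The ideal response matrix $\boldsymbol\Gamma(\theta)$ has entries
$$\Gamma_{ij}=\prod_{k=1}^K A_{ik}^{Q_{jk}}=\mathbb 1(B_i\cap S_j=\emptyset).$$
The observations $Y_{ij}$ are independent. Each equals $\Gamma_{ij}$ flipped with probability $s_j$ if $\Gamma_{ij}=1$, and with probability $g_j$ otherwise. We assume $s_j,g_j\le1/2-\epsilon$ for some $\epsilon\in(0,1/2]$.

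In set notation, the two conditions of KYG are as follows.

**Assumption 1.** *For every $(i,k)\in[N]\times[K]$, at least $\Xi P$ items $j$ satisfy $k\in S_j$ and $B_i\cap S_j\subseteq\{k\}$.*

**Assumption 2.** *For every $(j,k)\in[P]\times[K]$, at least $\Xi N$ subjects $i$ satisfy $k\in B_i$ and $B_i\cap S_j\subseteq\{k\}$.*

We call these items and subjects *witnesses*. Let $\Theta$ be the set of all $\theta$ with $1\le K\le K_{\max}$ that satisfy both assumptions. Two members are *equivalent* if they differ by a permutation of the attributes. Throughout, put
$$n=1/\Xi,\qquad \mathcal H=n\min(K_{\max},n)\log^2(e+K_{\max}/n).$$

Different elements of $B_i$ have disjoint sets of witnesses, so $|B_i|\le n$. Likewise $|S_j|\le n$. Every attribute lies in at least $P/n$ of the sets $S_j$, which gives $K\le n^2$. We therefore assume $K_{\max}\le n^2$ without loss of generality. Assumption 1 also gives
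$$B_i=[K]\setminus\bigcup_{j:\Gamma_{ij}=1}S_j,\tag{1}$$
so $\mathbf Q$ and $\boldsymbol\Gamma$ determine $\mathbf A$.

## 3 New Families of Indistinguishable Factorizations

A small example shows how the witnesses can change together with the parameters.

**Example 1.** *Split $K=2m$ attributes into $m$ pairs. Choose distinct sets $X_1,\dots,X_h$, each containing one attribute from every pair, such that each attribute lies in some but not all of them. Let subject $u$ miss $X_u$, and let item $u$ require its complement. For each pair, add a subject missing that pair and an item requiring it. Both assumptions hold with $\Xi=1/(h+m)$. For every choice of the $X_u$, the ideal response matrix is block diagonal with blocks $I_h$ and $\mathbf 1\mathbf 1^\top-I_m$.*

Example 1 conceals about $hm$ bits. To obtain the squared logarithm, we replace pairs by blocks of size $w$. Each choice within a block then carries $\log_2w$ bits. We also arrange for order $\log w$ different types to serve as witnesses, which allows order $n\log w$ types.

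**Frozen Colorings.** Let $\mathcal G$ be a bipartite graph whose two sides are copies of $[h]$. A coloring $(x,z)\in[w]^h\times[w]^h$ is *$r$-frozen*, for $r>0$, if adjacent vertices have different colors and every vertex has at least $r$ neighbors of each color other than its own. In such a coloring, $x$ determines $z$. Colorings of sparse random graphs freeze at average degree about $w\log w$, where they are still plentiful (Achlioptas and Coja-Oghlan, 2008; Molloy, 2012). We borrow this idea and prove the version we need in Lemma S.2.

**From Colorings to Factorizations.** Take $m$ colorings $(x^b,z^b)$, $b\in[m]$, of the same graph, all $r$-frozen. The $K=mw+2$ attributes are the elements of $[m]\times[w]$ and two *guards* $\star$ and $\diamond$. Define
$$G_b=\{b\}\times[w],\quad F_a=[m]\times\{a\},\quad X_u=\{(b,x^b_u):b\in[m]\},\quad Z_v=\{(b,z^b_v):b\in[m]\}.$$
Subjects and items have the following types.

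| Class | Missing sets | Required sets | Number of types |
|---|---|---|---|
| Guard | $\{\star\},\{\diamond\}$ | $\{\star\},\{\diamond\}$ | $2$ |
| Block | $G_b$ | $G_b$ | $m$ |
| Color | $F_a\cup\{\star\}$ | $F_a\cup\{\diamond\}$ | $w$ |
| Hidden | $X_u\cup\{\diamond\}$ | $Z_v\cup\{\star\}$ | $h$ |
| Local | $R\cup\{\star\}$, $R\subseteq G_b$ | $R\cup\{\diamond\}$, $R\subseteq G_b$ | optional |
| Exposed | $X_u$ | none | optional |

Fix $\eta\in(0,1/4]$. In each of the first three classes, assign $\lfloor\eta N/(4t)\rfloor$ subjects to each type, where $t$ is the number of types in the class. Assign $\lfloor(1-\eta)N/h\rfloor$ subjects to each hidden type. At least $\eta N/4$ subjects remain. They may receive optional types, and those left over receive the type $\{\star\}$. Allocate the items in the same way with $P$ in place of $N$. The allocation and the sets $R$ are chosen independently of the colorings.

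**Proposition 1 (Validity of the construction).** *Suppose that $w\ge2$, $\max(m,w)\le\eta n/8$, $h\le rn/4$ and $\min(N,P)\ge\max(n,2h)$. Then the construction satisfies Assumptions 1 and 2. Apart from the responses of exposed subjects to local items, $\boldsymbol\Gamma$ depends on the colorings only through*
$$W_{uv}=\mathbb 1(X_u\cap Z_v=\emptyset),\qquad V_{ua}=\mathbb 1(X_u\cap F_a=\emptyset).$$

The proof is given in Supplement S.2, where we also find many tuples of colorings that share $(W,V)$.

## 4 Theoretical Guarantees

Let $\mathcal N$ be the largest number of pairwise inequivalent members of $\Theta$ with a common ideal response matrix.

**Theorem 1 (Number of indistinguishable factorizations).** *There are absolute constants $c,C,n_0$ such that the following hold.*

*(A) For all $N$ and $P$, we have $\log\mathcal N\le C\mathcal H$.*

*(B) If $n\ge n_0$, $K_{\max}\ge2\log_2n$ and $\min(N,P)\ge4n\log(e+K_{\max}/n)$, then $\log\mathcal N\ge c\mathcal H$. The factorizations giving this bound have a common dimension $K$. If also $\min(N,P)\ge16K_{\max}$, they can be chosen so that their ideal response matrix has no DINA representation with fewer than $K$ attributes.*

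Under the conditions of Part (B), the order of $\log\mathcal N$ is $K_{\max}/\Xi$ when $K_{\max}\le1/\Xi$. It rises to $\Xi^{-2}\log^2(1/\Xi)$ when the dimension is unrestricted. Neither knowing $K$ nor selecting the smallest possible $K$ removes the ambiguity.

**Corollary 1 (Impossibility of data-driven initialization).** *Under the conditions of Theorem 1(B), fix any noise parameters and any possibly randomized initializer $\gamma^{(0)}(\mathbf Y)$. For some $\theta\in\Theta$, the probability that $\gamma^{(0)}$ meets the requirement of KYG,*
$$\max_{j,k}|\gamma^{(0)}_{jk}-Q_{jk}|\le1-(1-\epsilon\Xi/2)^{1/K},$$
*after some permutation of its columns, is at most $e^{-c\mathcal H}$.*

Corollary 1 does not contradict their recovery theorem, which assumes this requirement. The obstruction also applies to approximate recovery. Let $\mathrm{EAR}(\widehat{\mathbf Q},\mathbf Q)$ be the fraction of entries on which the two matrices agree, maximized over column permutations.

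**Proposition 2 (Accuracy close to chance).** *For every $\delta\in(0,1/2)$ there is a constant $C_\delta$ with the following property. Suppose $n\ge C_\delta$, $K_{\max}\ge2\log_2n$ and $\min(N,P)\ge C_\delta n$, and fix any noise parameters. Then there is $K\le K_{\max}$ such that every estimator $\widehat{\mathbf Q}\in\{0,1\}^{P\times K}$ has $\mathbb E_\theta\,\mathrm{EAR}(\widehat{\mathbf Q},\mathbf Q)\le1/2+\delta$ for some $\theta\in\Theta$ of dimension $K$.*

We next describe what can be recovered without initialization. The relevant sample size is that of KYG up to logarithmic factors:
$$\min(N,P)\ge\frac{20\log^2(eNP)}{\epsilon^2\Xi}.\tag{2}$$

**Theorem 2 (Optimal list recovery).**

*(A) Suppose (2) holds and $\xi\in(0,1)$. From $\mathbf Y$ and $(\epsilon,\Xi,K_{\max},\xi)$ one can compute a list of at most $e^{C\mathcal H}/\sqrt\xi$ factorizations that contains the truth with probability at least $1-\xi$, for every $\theta\in\Theta$.*

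*(B) Under the conditions of Theorem 1(B), fix any noise parameters and any procedure returning at most $M$ factorizations. For some $\theta\in\Theta$, its list contains a member equivalent to $\theta$ with probability at most $Me^{-c\mathcal H}$.*

Theorem 2 measures the information that an initializer must add to the data. Suppose an oracle sees $(\theta,\mathbf Y)$ and sends the statistician a message of $\beta$ bits. The estimates produced by the $2^\beta$ possible messages form a list. Conversely, the oracle can send the position of the truth in a list. When both parts apply, the least $\beta$ that permits recovery with probability $1/2$ throughout $\Theta$ therefore has exact order $\mathcal H$.

Finally, we consider $\boldsymbol\Gamma$, which is always identifiable. Let $\widehat\theta$ minimize $d_H(\mathbf Y,\boldsymbol\Gamma(\theta'))$ over $\theta'\in\Theta$.

**Theorem 3 (Minimax risk for the ideal responses).**

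*(A) Under (2), every $\theta\in\Theta$ satisfies $\mathbb E_\theta\, d_H(\boldsymbol\Gamma(\widehat\theta),\boldsymbol\Gamma(\theta))\le C\mathcal H/\epsilon^2$.*

*(B) For every $\eta\in(0,1/4]$ there are $c_\eta,n_\eta>0$ with the following property. Suppose $s_j=g_j=1/2-\epsilon\ge\eta$ for all $j$, $n\ge n_\eta$, $K_{\max}\ge2\log_2n$, and (2) holds with $8/\eta$ in place of $20$. Then*
$$\inf_{\widehat{\boldsymbol\Gamma}}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\, d_H(\widehat{\boldsymbol\Gamma},\boldsymbol\Gamma(\theta))\ge c_\eta\mathcal H/\epsilon^2 .$$

A union bound over all pairs of factor matrices would give a risk bound of order $(N+P)K_{\max}/\epsilon^2$. Part (A) shows that the leave-one-out conditions remove the growth in $N$ and $P$. Part (B) shows that the remaining errors persist in the worst case at every larger sample size.

## 5 Discussion

One quantity governs the number of competing factorizations, the side information needed to choose among them, and the error in the ideal responses. The leave-one-out conditions thus confine the uncertainty to an amount that does not grow with the data, although that amount can be enough to conceal nearly all of $\mathbf Q$.

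The lower bounds are worst-case statements. In our examples only the guards have pure items, so the bounds do not apply to designs with pure items for every attribute. We have not determined the order of $\log\mathcal N$ when $K_{\max}<2\log_2(1/\Xi)$, nor whether both logarithms in (2) are needed. The procedures in Theorems 2(A) and 3(A) use exhaustive search, and we make no claim about efficient computation.

## References

Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. In *FOCS*.

Aldridge, M., Johnson, O., and Scarlett, J. (2019). Group testing: An information theory perspective. *Foundations and Trends in Communications and Information Theory*, 15.

DeSantis, D., Skau, E., Truong, D. P., and Alexandrov, B. (2020). Factorization of binary matrices: Rank relations, uniqueness and model selection of Boolean decomposition. arXiv:2012.10496.

Gerbner, D., Keszegh, B., Methuku, A., Patkós, B., and Vizer, M. (2017). An improvement on the maximum number of $k$-dominating independent sets. arXiv:1709.04720.

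Gu, Y. and Xu, G. (2023). A joint MLE approach to large-scale structured latent attribute analysis. *Journal of the American Statistical Association*, 118(541):746–760.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20.

Junker, B. W. and Sijtsma, K. (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. *Applied Psychological Measurement*, 25:258–272.

Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics*, 41:167–172.

Kunes, R. Z., Yin, M., and Gu, Y. Scalable variational inference for probabilistic Boolean matrix factorization with unknown latent dimension. Manuscript.

Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

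Molloy, M. (2012). The freezing threshold for $k$-colourings of a random graph. In *STOC*.

Nagy, Z. L. (2017). On the number of $k$-dominating independent sets. *Journal of Graph Theory*, 84(4):566–580.

Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory, Series A*, 77:161–164.

# Supplementary Material

## S.1 Proofs of the Upper Bounds

We reveal randomly chosen subjects and items one at a time, and each revealed set rules out candidates for the later ones. The elimination rule is the COMP rule of group testing (Aldridge et al., 2019). The counting is in the spirit of Kleitman and Winston (1982) and of the random-order entropy argument of Radhakrishnan (1997).

**Lemma S.1 (Local counting).** *Put $T=\lceil2n\log((N+P)K_{\max})\rceil$ and $\lambda=T(1/N+1/P)\log(NP)$. There is an absolute constant $C_1$ such that, for every binary $N\times P$ matrix $\boldsymbol\Gamma_0$ and every $d\ge0$,*
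$$\big|\{\theta\in\Theta:d_H(\boldsymbol\Gamma(\theta),\boldsymbol\Gamma_0)\le d\}\big|\le\exp(C_1\mathcal H+\lambda d).$$

*Proof.* Let $\operatorname{Ent}$ denote Shannon entropy. Put $q=\min(K_{\max},n)\ge1$ and $\omega=K_{\max}/q\ge1$.

*Step 1: the entropy of a set given a superset.* Define
$$\varphi(y)=\log(1+y)+y\log(1+1/y)\le\min\{1+\log(1+y),\,2\sqrt y\}.$$
We claim that random sets $B\subseteq U\subseteq[K]$ with $|B|\le q$ and $\mathbb E|U\setminus B|\le qy$ satisfy
$$\operatorname{Ent}(B\mid U)\le2q\varphi(y).\tag{S.1}$$
The function $\psi(a,x)=(a+x)\log(a+x)-a\log a-x\log x$ is nondecreasing in both arguments and concave in $x$, and $\psi(q,qy)=q\varphi(y)$. Put $\Delta=|U\setminus B|$. The geometric law maximizes entropy at a given mean, so $\operatorname{Ent}(\Delta)\le\psi(1,qy)\le q\varphi(y)$. Given $(U,\Delta)$, the set $B$ has at most $\binom{|B|+\Delta}{\Delta}\le e^{\psi(q,\Delta)}$ possible values. Jensen's inequality gives $\operatorname{Ent}(B\mid U,\Delta)\le q\varphi(y)$, which proves (S.1).

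*Step 2: sampling rows and columns.* Fix $K$. Let $\mathcal F$ consist of the factorizations being counted that have dimension $K$, and assume it is nonempty. Draw $\theta$ uniformly from $\mathcal F$. Independently, draw $i_1,\dots,i_T\in[N]$ and $j_1,\dots,j_T\in[P]$ uniformly with replacement.

Let $\mathcal D$ be the set of positions in the sampled rows and columns where $\boldsymbol\Gamma(\theta)$ differs from $\boldsymbol\Gamma_0$. The indices and $\mathcal D$ determine these rows and columns of $\boldsymbol\Gamma(\theta)$. Also $\mathbb E|\mathcal D|\le dT(1/N+1/P)$. The weights $(NP)^{-|\mathcal D|}$, summed over all sets of positions, total at most $e$. Gibbs' inequality therefore gives
$$\operatorname{Ent}(\mathcal D)\le1+\mathbb E|\mathcal D|\log(NP)\le1+\lambda d.$$

*Step 3: eliminating candidates.* Define
$$U_t(i)=[K]\setminus\bigcup_{t'\le t:\ \Gamma_{ij_{t'}}=1}S_{j_{t'}},\qquad U'_t(j)=[K]\setminus\bigcup_{t'\le t:\ \Gamma_{i_{t'}j}=1}B_{i_{t'}}.$$
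Then $B_i\subseteq U_t(i)$. An attribute $k\notin B_i$ is removed as soon as a witness for $(i,k)$ is sampled. Hence, for every fixed $\theta$ and $i$,
$$\mathbb E|U_t(i)\setminus B_i|\le K(1-\Xi)^t\le q\omega e^{-t/n}.$$
The same bound holds for $i=i_{t+1}$, which is independent of $\theta$ and the sampled items. Assumption 2 gives the corresponding bounds for $U'_t(j)\supseteq S_j$.

*Step 4: the chain rule.* Condition on all indices. Reveal $\mathcal D$, then $(B_{i_t},S_{j_t})$ for $t=1,\dots,T$, and finally all the sets $B_i$ and $S_j$. The sets $U_t(\cdot)$ and $U_t'(\cdot)$ are known after stage $t$. By (S.1),
$$\log|\mathcal F|\le1+\lambda d+4q\sum_{t=0}^{\infty}\varphi(\omega e^{-t/n})+2q(N+P)\varphi(\omega e^{-T/n}).$$
The last term is at most $4(N+P)K_{\max}e^{-T/(2n)}\le4$. In the sum, at most $1+n\log\omega$ terms have argument above one, and each is at most $1+\log(1+\omega)$. The other terms total at most $2/(1-e^{-1/(2n)})\le6n$. Thus $\log|\mathcal F|\le C\mathcal H+\lambda d$. Summing over $K$ adds at most $\log K_{\max}\le\mathcal H$ to the logarithm. ∎

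**Proof of Theorem 1(A).** Take $d=0$ in Lemma S.1. ∎

**Proof of Theorems 2(A) and 3(A).** Under (2) we have $K_{\max}\le n^2\le NP$. Hence $T\le5n\log(eNP)$ and $\lambda\le\epsilon^2/2$.

Write $d(\theta')=d_H(\boldsymbol\Gamma(\theta'),\boldsymbol\Gamma(\theta))$. The event $\widehat\theta=\theta'$ requires that at least half of the $d(\theta')$ differing entries be flipped. By Hoeffding's inequality, its probability is at most $e^{-2\epsilon^2d(\theta')}$. Grouping the $\theta'$ by $t=\lfloor\epsilon^2d(\theta')\rfloor$ and applying Lemma S.1 gives
$$\mathbb E\,e^{\epsilon^2d(\widehat\theta)}\le\sum_{\theta'\in\Theta}e^{-\epsilon^2d(\theta')}\le\sum_{t\ge0}e^{-t+C_1\mathcal H+(t+1)/2}\le e^{C_2\mathcal H},$$
where $C_2=C_1+2$. Jensen's inequality proves Theorem 3(A).

By Markov's inequality, $d(\widehat\theta)\le d_0:=(C_2\mathcal H+\log(1/\xi))/\epsilon^2$ with probability at least $1-\xi$. List all members of $\Theta$ whose ideal response matrix is within distance $d_0$ of $\boldsymbol\Gamma(\widehat\theta)$. By Lemma S.1, there are at most $e^{(C_1+C_2/2)\mathcal H}/\sqrt\xi$ of them. ∎

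## S.2 Analysis of the Construction

**Proof of Proposition 1.** Each guard, block or color type is carried by at least $\eta P/(8\max(m,w))\ge\Xi P$ items. Any collection of at least $r$ hidden types is carried by at least $rP/(4h)\ge\Xi P$ items. It therefore suffices to find witnessing types.

Fix a missing set $B$ and an attribute $k$. If $k$ is a guard, use the item type $\{k\}$. If $k=(b,a)$ and $B\cap G_b\subseteq\{k\}$, use $G_b$. Three cases remain for $k=(b,a)$.

- If $B=G_b$, or $B=R\cup\{\star\}$ with $R\subseteq G_b$, use $F_a\cup\{\diamond\}$. It meets $B$ in at most $k$.
- If $B=F_{a'}\cup\{\star\}$ with $a'\ne a$, use $F_a\cup\{\diamond\}$. It is disjoint from $B$.
- If $B$ is $X_u$ or $X_u\cup\{\diamond\}$ with $x_u^b\ne a$, use $Z_v\cup\{\star\}$ for the neighbors $v$ of $u$ with $z_v^b=a$. There are at least $r$ of them. Each set is disjoint from $B$, because $u$ and $v$ have different colors in all $m$ colorings.

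This proves Assumption 1. Exchanging subjects with items and $\star$ with $\diamond$ proves Assumption 2.

Only the hidden and exposed types depend on the colorings. They meet every block set, and their intersections with the guard sets are fixed. A hidden subject shares $\diamond$ with every color or local item. A hidden item shares $\star$ with every color or local subject. The responses of hidden and exposed subjects to hidden items are given by $W$, and those of exposed subjects to color items by $V$. Only the responses of exposed subjects to local items remain. ∎

**Lemma S.2 (Many frozen colorings).** *For every $\tau\in(0,1/4)$ there are $c_\tau\in(0,1)$ and $w_0\ge2$ with the following property. If $w\ge w_0$, $w$ divides $h$, and $h\ge2\tau^{-1}w\log w$, then some bipartite graph on $h+h$ vertices has at least $w^{(1-4\tau)h}$ colorings that are $r$-frozen with $r=c_\tau\log w$.*

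*Proof.* Choose $c_\tau$ with $c_\tau\log(2e/c_\tau)\le\tau$, and $w_0$ with $w_0^\tau\ge16e^2$. Include each edge independently with probability $p=(1+\tau)w\log w/h\le\tau$.

Fix a coloring that uses each color $h/w$ times on each side. It has no monochromatic edge with probability
$$(1-p)^{h^2/w}\ge\exp\Big(-\frac{ph^2}{(1-\tau)w}\Big)\ge w^{-(1+3\tau)h}.$$
Condition on this event, which leaves the other edges independent. The number of neighbors of a given vertex in a given other color is binomial with mean $\mu=(1+\tau)\log w$. By the Chernoff bound, it is below $r$ with probability at most
$$e^{-\mu}(e\mu/r)^r\le w^{-1-\tau}(2e/c_\tau)^{c_\tau\log w}\le1/w.$$
There are fewer than $2hw$ such requirements, and each is an increasing event in the edges. Increasing events in a product space are positively correlated (Harris, 1960). Hence all requirements hold with probability at least $(1-1/w)^{2hw}\ge16^{-h}$.

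The number of balanced colorings is $\big(h!/((h/w)!)^w\big)^2\ge(w/e)^{2h}$. The expected number of $r$-frozen colorings is thus at least $w^{(1-3\tau)h}(16e^2)^{-h}\ge w^{(1-4\tau)h}$. Some graph has at least this many. ∎

**Lemma S.3 (Choice of parameters).** *For every $\eta\in(0,1/4]$ there is $c>0$, depending on $\eta$, such that the following holds when $n$ is sufficiently large in terms of $\eta$ and $2\log_2n\le K_{\max}\le n^2$. There are positive integers $m,h,L$ and $w=2^L$, a number $r>0$, and a set $\mathcal X$ of $m$-tuples of $r$-frozen colorings of one graph such that, with $D=hmL$:*

*(i) $mw+2\le K_{\max}$, $\max(m,w)\le\eta n/8$ and $h\le rn/4$;*

*(ii) $cnL\le h\le nL$, $L\le2\log(e+K_{\max}/n)$ and $D\ge c\mathcal H$;*

*(iii) $|\mathcal X|\ge2^{(1-\eta)D}$, and all members of $\mathcal X$ have the same $(W,V)$.*

*Proof.* Apply Lemma S.2 with $\tau=\eta/8$. Put $c_2=\min(c_\tau/8,\eta^2/64)$ and $c_1=\tau c_2/4$.

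*Case 1: $c_1K_{\max}/n<2w_0$.* Take
$$w=2,\quad L=r=1,\quad h=\lfloor n/16\rfloor,\quad m=\min(\lfloor K_{\max}/2\rfloor-1,\lfloor\eta n/8\rfloor).$$
Then (i) holds. So does (ii), because $K_{\max}/n$ is bounded in terms of $\eta$.

Let the graph be the perfect matching that joins the two copies of each $u$. Every $x\in[2]^h$ extends to a $1$-frozen coloring by giving $z_u$ the other color. Let $\mathcal X$ consist of the tuples whose $h$ words $(x_u^1,\dots,x_u^m)$ are distinct and nonconstant. These tuples all have $W=I_h$ and $V=0$.

For large $n$ we have $m\ge\log_2n-2\ge1/\eta$, and so $2^{m-1}\ge n/8\ge h+1$. Therefore
$$|\mathcal X|\ge(2^m-h-1)^h\ge2^{(m-1)h}\ge2^{(1-\eta)D}.\tag{S.2}$$

*Case 2: $c_1K_{\max}/n\ge2w_0$.* Let $w=2^L$ be the largest power of two not exceeding $c_1K_{\max}/n$. Then $w_0\le w\le c_1n$. Take
$$m=\lfloor\eta n/8\rfloor,\qquad h=wL\lfloor c_2n/w\rfloor,\qquad r=c_\tau\log w.$$
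Since $c_2n/w\ge4/\tau$, we have $h\ge2\tau^{-1}w\log w$ and $c_2nL/2\le h\le c_2nL\le rn/4$. Together with $w\le c_1K_{\max}/n<2w$, these inequalities give (i) and (ii).

Lemma S.2 supplies a graph with at least $w^{(1-4\tau)hm}=2^{(1-\eta/2)D}$ tuples of $r$-frozen colorings. As $w\le h$, the pair $(W,V)$ takes at most $2^{2h^2}$ values. Since $m\ge\eta n/16$,
$$2h^2\le2c_2nLh\le\eta D/2.$$
The tuples with the most frequent value of $(W,V)$ therefore satisfy (iii). ∎

## S.3 Proofs of the Lower Bounds

**Proof of Theorem 1(B).** Apply Lemma S.3 with $\eta=1/4$, and use no optional types. The size condition gives $\min(N,P)\ge\max(n,2h)$. By Proposition 1, we obtain at least $2^{3D/4}$ distinct members of $\Theta$ with dimension $K=mw+2$ and a common ideal response matrix.

An equivalence class has at most $K!$ members. Since $K\le\min(2mw,n^2)$ and $D\ge cmnL^2$,
$$\frac{\log K!}{D}\le\frac{4w\log n}{cnL^2}.$$
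The right side tends to zero uniformly over $2\le w\le n$. For $w\le\sqrt n$ this is immediate, and otherwise $L\ge\frac12\log_2n$. For large $n$ there are thus at least $2^{D/2}\ge e^{c\mathcal H}$ classes, after decreasing $c$.

Now suppose $\min(N,P)\ge16K_{\max}$. For each non-guard attribute $k$, there is room to add a subject $i_k$ of type $\{k,\star\}$ and an item $j_k$ of type $\{k,\diamond\}$. The count above is unaffected. For a guard $k$, let $i_k$ and $j_k$ have type $\{k\}$.

Then $\Gamma_{i_kj_k}=0$ for all $k$. For $k\ne k'$, at least one of $\Gamma_{i_kj_{k'}}$ and $\Gamma_{i_{k'}j_k}$ equals one. In any DINA representation of $\boldsymbol\Gamma$, each pair $(i_k,j_k)$ needs an attribute that $i_k$ misses and $j_k$ requires. If one attribute served two pairs, both cross responses would be zero. At least $K$ attributes are therefore needed. ∎

**Proof of Theorem 2(B) and Corollary 1.** Draw $\theta$ uniformly from the at least $e^{c\mathcal H}$ inequivalent factorizations of Theorem 1(B). They share $\boldsymbol\Gamma$, so the output of any procedure is independent of $\theta$. A list of size $M$ thus meets the class of $\theta$ with average probability at most $Me^{-c\mathcal H}$. This proves Theorem 2(B).

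By (1), the matrices $\mathbf Q$ in this family are themselves pairwise inequivalent. The radius in Corollary 1 is at most $\epsilon\Xi/2<1/2$, so rounding a successful initializer returns $\mathbf Q$ up to permutation. The same averaging argument bounds the success probability by $e^{-c\mathcal H}$. ∎

**Proof of Proposition 2.** Put $\eta=\delta/4$, and use the family from Case 1 of Lemma S.3 with no optional types. The case restriction was needed only for property (ii), so (i), (iii) and (S.2) hold for every $K_{\max}\ge2\log_2n$. Draw the tuple uniformly from $\mathcal X$. It is independent of $\widehat{\mathbf Q}$, so we may treat $\widehat{\mathbf Q}$ as fixed.

Fix a column permutation, and suppose first that all $x_v^b$ are independent and uniform. For each $(v,b)$, consider the fraction of agreements among the entries with an item of hidden type $v$ and an attribute in $G_b$. These $hm$ fractions are independent, lie in $[0,1]$, and have mean $1/2$. By Hoeffding's inequality, their average exceeds $1/2+\eta$ with probability at most $e^{-2\eta^2hm}$.

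By (S.2), conditioning on $\mathcal X$ multiplies this probability by at most $2^h$. A union bound over permutations gives $2^hK!\,e^{-2\eta^2hm}$. This tends to zero as $n\to\infty$, because $K=2m+2\le n$, $m\ge\log_2n-2$ and $h=\lfloor n/16\rfloor$.

When $P\ge h/\eta$, all other entries make up a fraction at most $2\eta+2/K$ of $\mathbf Q$. The average expected EAR is therefore at most $1/2+3\eta+o(1)$, which is below $1/2+\delta$ for large $n$. ∎

**Proof of Theorem 3(B).** Apply Lemma S.3 with the given $\eta$, and put $J=\max(1,\lfloor1/(8\epsilon^2)\rfloor)$. Since $2\epsilon\le1-2\eta$,
$$\frac1{16\epsilon^2}\le J\le\frac1{\epsilon^2},\qquad4\epsilon^2J\le\max(4\epsilon^2,1/2)\le1-2\eta.$$
Add $J$ exposed subjects of each type $X_u$. For each $(b,t)\in[m]\times[L]$, add one local item whose set $R$ consists of those $(b,a)$ for which the $t$-th binary digit of $a-1$ is zero. These additions use at most $nL/\epsilon^2$ subjects and $nL$ items. Since $L\le\log_2n\le2\log(eNP)$, the size condition leaves room for them and ensures that Proposition 1 applies.

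The ideal response of an exposed subject of type $X_u$ to item $(b,t)$ is the $t$-th binary digit of $x_u^b-1$. These responses consist of $J$ copies of a word $\zeta\in\{0,1\}^D$ that determines the tuple of colorings. All other ideal responses are constant on $\mathcal X$.

Draw the tuple uniformly from $\mathcal X$, and measure entropy in bits. Then $\operatorname{Ent}(\zeta)\ge(1-\eta)D$. The binary entropy function satisfies the standard bounds $4p(1-p)\le H_2(p)\le2\sqrt p$. The observations are independent given $\zeta$, and only $JD$ of them depend on it. Hence the mutual information satisfies
$$I(\zeta;\mathbf Y)\le JD\{1-H_2(1/2-\epsilon)\}\le4\epsilon^2JD\le(1-2\eta)D.$$
It follows that $\operatorname{Ent}(\zeta\mid\mathbf Y)\ge\eta D$.

An estimator $\widehat{\boldsymbol\Gamma}$ provides an estimate of $\zeta$ on each of the $J$ copies. Let $\bar p$ be its expected fraction of errors on one copy. Fano's inequality, applied to each bit, and the concavity of $H_2$ give
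$$\eta D\le\operatorname{Ent}(\zeta\mid\mathbf Y)\le DH_2(\bar p)\le2D\sqrt{\bar p}.$$
Thus $\bar p\ge\eta^2/4$ on every copy. The average risk, and hence the maximum risk, is at least
$$\frac{JD\eta^2}{4}\ge\frac{\eta^2D}{64\epsilon^2}\ge\frac{c_\eta\mathcal H}{\epsilon^2}.\qquad∎$$
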